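\documentclass[10pt]{article}

\usepackage{charter}
\usepackage{fullpage}
\usepackage{titlesec}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}

\titleformat*{\section}{\large\bfseries}
\titleformat*{\subsection}{\normalsize\bfseries}

\def\defn{\,\triangleq\,}
\def\sgn{\mathsf{sgn}}
\def\prox{\mathsf{prox}}
\def\Psf{\mathsf{P}}
\def\Gsf{\mathsf{G}}
\def\Xsf{\mathsf{X}}
\def\Ssf{\mathsf{S}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\eps{\varepsilon}
\def\yhat{\widehat{y}}
\def\Ccal{\mathcal{C}}
\def\Fcal{\mathcal{F}}
\def\signSGD{\mathsf{signSGD}}
\def\signProx{\mathsf{signProx}}
\def\signFreeze{\mathsf{signFreeze}}
\def\signProbe{\mathsf{signProbe}}
\def\Chk{\mathsf{Check}}
\def\Blk{\mathsf{Block}}
\def\Prb{\mathsf{Probe}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
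\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large The Price of One Bit in Proximal Optimization:\\
Dimension Dependence of Methods That See Only Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One-bit methods such as $\signSGD$ and $\signProx$ see only the signs of the $n$ entries of a gradient or a gradient mapping. Under Euclidean smoothness, their worst-case guarantees need $n$ times more iterations than those of the uncompressed methods. We ask how much of this factor is forced by the messages themselves. For smooth convex problems, we give a deterministic method that reduces it to $O(\sqrt{n}\log n)$. We also prove that every method, randomized or not, needs $\Omega(\sqrt n)$ messages at any fixed, sufficiently small accuracy. For smooth nonconvex problems with exact signs, we prove that the factor $n$ is optimal for deterministic queries, and that randomized queries reduce it to $O(n^{3/4})$. After a change of variables, the results apply to composite objectives with any closed, proper, and convex regularizer; the bound on the objective gap then uses one uncompressed proximal step at the end. The optimal dependence on the accuracy in the convex case and the optimal randomized exponent in the nonconvex case remain open.
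\end{abstract}

\section{Introduction}
\label{Sec:Intro}

Many estimation tasks in signal processing and machine learning lead to the problem
\begin{equation}
\label{Eq:Problem}
\min_{x\in\R^n} f(x) \quad\text{with}\quad f(x)=d(x)+r(x),
\end{equation}
where $d$ has an $L$-Lipschitz gradient and $r$ is a convex regularizer. When the work is spread over several machines, sending real vectors of length $n$ can dominate the running time. This has motivated methods that send one bit per entry~\cite{Seide2014}. The simplest is $\signSGD$~\cite{Bernstein2018}, which moves along the signs of a stochastic gradient. Xu and Kamilov~\cite{Xu2018} introduced its proximal counterpart $\signProx$, which uses a mini-batch version of the message
\begin{equation}
\label{Eq:Message}
\sgn\big(x-\prox_{\gamma r}(x-\gamma\nabla d(x))\big).
\end{equation}
They proved convergence under coordinatewise Lipschitz conditions that make both terms of $f$ smooth and separable, and they asked what can be gained when $d$ is convex.

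Sign methods are usually analyzed with smoothness measured in the $\ell_\infty$-norm and stationarity in the $\ell_1$-norm~\cite{Balles2020}. The smoothness constant in that geometry can be $n$ times the Euclidean one. As a result, sign descent is guaranteed to reach Euclidean gradient norm $\eps$ only after $O(nL\Delta/\eps^2)$ steps, where $\Delta$ is the initial objective gap. For smooth convex functions, the Frank--Wolfe method on a cube also uses only signs~\cite{Jaggi2011}. It reaches objective gap $\eps$ in $O(nLR^2/\eps)$ steps, where $R$ is the initial distance to a minimizer. Both bounds are $n$ times those of the gradient method, which cancels the savings from compression. The difficulty is easy to describe. The gradient may be concentrated on one coordinate, and the signs do not say which one. Sign descent therefore moves all $n$ coordinates and pays for the curvature in each.

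This paper studies the best possible use of the messages~\eqref{Eq:Message}, allowing the receiver unlimited memory and computation. Table~\ref{Tab:Summary} lists the results. For convex problems the exponent of the dimension is exactly $1/2$. For nonconvex problems and deterministic queries, plain sign descent is optimal up to a constant. Convexity thus saves a factor $\sqrt n$ for deterministic queries, up to a logarithm, which answers the question of~\cite{Xu2018} as far as the worst-case dependence on the dimension is concerned. Finally, randomized queries break the linear barrier without any convexity. We are not aware of earlier sign methods with sublinear dependence on $n$ on these classes, or of earlier lower bounds polynomial in $n$ that hold for all sign methods.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llcll}
\hline
Problem and criterion & Queries & Known & Upper bound & Lower bound\\
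\hline
convex, objective gap & any & $n\kappa$ & $\kappa\sqrt n\log n$ (Thm.~\ref{Thm:Convex}) & $\sqrt{n\kappa}$ (Thm.~\ref{Thm:ConvexLower})\\
convex, gradient norm & any & $n\kappa$ & $\kappa\sqrt n\log n$ (Thm.~\ref{Thm:Convex}) & $\sqrt{n\kappa}$ (Thm.~\ref{Thm:ConvexLower})\\
nonconvex, gradient norm & deterministic & $n\kappa$ & $n\kappa$ (sign descent) & $n\kappa$ (Thm.~\ref{Thm:DetLower})\\
nonconvex, gradient norm & randomized & $n\kappa$ & $n^{3/4}\kappa$ (Thm.~\ref{Thm:Random}) & $\sqrt{n\kappa}$ (Thm.~\ref{Thm:ConvexLower})\\
\hline
\end{tabular}
\caption{Number of exact sign messages needed for accuracy $\eps$, up to absolute constants. Here $\kappa=LR^2/\eps$ in the first row and $\kappa=L\Delta/\eps^2$ in the others, so the uncompressed proximal-gradient method takes $O(\kappa)$ steps. The lower bounds need $\kappa$ and $n$ above absolute constants, and Theorem~\ref{Thm:ConvexLower} also needs $\kappa\le n$.}
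\label{Tab:Summary}
\end{table}

The closest lower bounds address different questions. Tao, Yu, and Zhang~\cite{Tao2026} prove lower bounds for the $\signSGD$ iteration in the $\ell_1$ geometry. Anikin \emph{et al.}~\cite{Anikin2026} consider arbitrary algorithms with a sign-vector oracle, and show that box halving is optimal for a class on which every sign points toward the minimizer; their bound does not depend on $n$. Reacting to a change of sign, as our algorithms do, goes back to Rprop~\cite{Riedmiller1993} and also appears in~\cite{Leplat2025}. Error feedback~\cite{Karimireddy2019} and dithering~\cite{Chzhen2023} modify the vector before taking its sign, and so transmit information about magnitudes. Our lower bounds do not apply to such encoders.

\section{Main results}
\label{Sec:Results}

We first show that the messages~\eqref{Eq:Message} are the gradient signs of a smooth function. We then describe two algorithms and state the upper and lower bounds. Throughout, $\|\cdot\|$ is the Euclidean norm, and a function is $M$-smooth if its gradient is $M$-Lipschitz in this norm. For $A\subseteq[n]\defn\{1,\dots,n\}$, the vector $v_A$ equals $v$ on $A$ and is zero elsewhere. A message has one bit per entry, so we set $\sgn(0)=-1$. The upper bounds hold for any rule at zero; for the lower bounds, see Remark~\ref{Rem:Zeros}.

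\subsection{Proximal signs as gradient signs}

\begin{assumption}
\label{As:Composite}
Problem~\eqref{Eq:Problem} satisfies the following conditions.
\begin{enumerate}[label=(\alph*),nosep]
\item The function $f$ attains a finite minimum $f^\ast=f(x^\ast)$.
\item The function $d$ is $L$-smooth, and $\gamma=1/(2L)$.
\item The function $r$ is closed, proper, and convex.
\end{enumerate}
\end{assumption}

\noindent
The regularizer may be nonsmooth and nonseparable, and it may encode constraints. We write
$$\Psf(x)\defn\prox_{\gamma r}(x-\gamma\nabla d(x))\quad\text{and}\quad \Gsf(x)\defn (x-\Psf(x))/\gamma$$
for the proximal-gradient step and the gradient mapping. In~\cite{Xu2018}, $\Psf$ is a convex combination of such steps with regularizers $r_1,\dots,r_K$. This is the special case in which $r$ is their proximal average~\cite{Bauschke2008}.

The mapping $\Gsf$ need not be a gradient, but it becomes one in the variable $y=x-\gamma\nabla d(x)$. Let $\Xsf(y)$ be the unique solution $x$ of this equation. It is the fixed point of the $\frac12$-contraction $x\mapsto y+\gamma\nabla d(x)$, so a node that holds $d$ can compute it without communication. We count messages and treat this local computation as exact. Define the envelope
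\begin{equation}
\label{Eq:Envelope}
h(y)\defn\min_{p}\big\{r(p)+L\|p-y\|^2\big\}+\max_{x}\big\{d(x)-L\|x-y\|^2\big\}.
\end{equation}
This function and parts (a) and (b) below are due to Themelis, Hermans, and Patrinos~\cite{Themelis2020}. Section~\ref{Sec:ProofEnvelope} contains a short proof.

\begin{lemma}
\label{Lem:Envelope}
Under Assumption~\ref{As:Composite}, put $y^0=x^0-\gamma\nabla d(x^0)$ and $y^\ast=x^\ast-\gamma\nabla d(x^\ast)$.
\begin{enumerate}[label=(\alph*),nosep]
\item The function $h$ is $4L$-smooth, $\nabla h(y)=\Gsf(\Xsf(y))$, and $f(\prox_{\gamma r}(y))\le h(y)\le f(\Xsf(y))$. In particular, $\min h=h(y^\ast)=f^\ast$.
\item If $d$ is convex, then $h$ is convex and $\|y^0-y^\ast\|\le\|x^0-x^\ast\|$.
\item Conversely, let $h$ be a function that attains its minimum $h^\ast$. If $h$ is $(2L/3)$-smooth, it is the envelope of a problem satisfying Assumption~\ref{As:Composite} with $d=-\frac L2\|\cdot\|^2$. If $h$ is convex and $L$-smooth, it is the envelope of such a problem with $d=0$, and then $f(\prox_{\gamma r}(y))-f^\ast\ge\frac12(h(y)-h^\ast)$.
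\end{enumerate}
\end{lemma}

\noindent
The message~\eqref{Eq:Message} at $x=\Xsf(y)$ is therefore $\sgn(\nabla h(y))$, and it suffices to study the following model.

\begin{definition}
A \emph{sign method} for a differentiable function $h$ adaptively queries points $y\in\R^n$, receives $\Ssf(y)\defn\sgn(\nabla h(y))$, and outputs a point $\yhat$. It knows the constants that define the function class, but has no other access to $h$. It has \emph{deterministic queries} if each query is determined by the earlier answers. Its output may still be random, for instance a uniformly chosen iterate.
\end{definition}

We translate coordinates so that $y^0=0$. Let $\Ccal(M,R)$ be the class of convex $M$-smooth functions with a minimizer of norm at most $R$. Let $\Fcal(M,\Delta)$ be the class of $M$-smooth functions that attain a minimum $h^\ast\ge h(0)-\Delta$.

\subsection{Optimization by freezing coordinates}

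Both algorithms run in epochs. An epoch records the signs $s$ at its starting point and keeps a set $A$ of active coordinates, initially $[n]$. The variables $s$ and $A$ are shared by all subroutines. The operation $\Chk(w)$ queries $w$, removes from $A$ the set $F=\{i\in A:\Ssf(w)_i\ne s_i\}$, and returns $F$. A removed coordinate takes no further sign steps in that epoch. The aim is to pay for the curvature in a coordinate once per epoch, when its sign changes, rather than at every step.

Algorithm~\ref{Alg:Freeze} is intended for convex functions. It uses
\begin{equation}
\label{Eq:Depth}
D\defn\min\{k\ge1: k2^k\ge\sqrt n\}\le\log_2(2n)\quad\text{and}\quad\theta\defn 1/(4D).
\end{equation}
Freezing carries a risk: the one important coordinate may change sign early and stop moving. In that case, however, the gradient has changed by a large amount, and a smooth convex function lies well below its chord between two points with different gradients. The algorithm collects this gain by stepping back slightly at the end of every dyadic block of steps.

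Algorithm~\ref{Alg:Probe} is intended for nonconvex functions. Here the signs at the ends of a step do not control what happens in between. The algorithm inspects each step by a random bisection, which makes three queries on average. Lemma~\ref{Lem:Probe} bounds the main curvature cost of the step by the expected number of coordinates that this inspection freezes.

\begin{figure}[t]
\begin{minipage}[t]{.49\textwidth}
\begin{algorithm}[H]
\caption{$\signFreeze$}\label{Alg:Freeze}
\begin{algorithmic}[1]
\State \textbf{input:} $T$, $\rho>0$, $\omega\in\{0,1\}$, $\eta_t\in(0,\frac14]$
\For{$t=0,\dots,T-1$}
\State $s\gets\Ssf(y^t)$, \ $A\gets[n]$, \ $\beta\gets\eta_t2^{-D}$
\State $y^{t+1}\gets\Blk(y^t,D)$
\EndFor
\Statex \textbf{subroutine} $\Blk(u,k)$
\If{$k=0$}
\State $w\gets u-\beta(\omega u+\rho s_A)$
\Else
\State $z\gets\Blk(\Blk(u,k-1),k-1)$
\State $w\gets\theta u+(1-\theta)z$
\EndIf
\State $\Chk(w)$ and \textbf{return} $w$
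\end{algorithmic}
\end{algorithm}
\end{minipage}\hfill
\begin{minipage}[t]{.49\textwidth}
\begin{algorithm}[H]
\caption{$\signProbe$}\label{Alg:Probe}
\begin{algorithmic}[1]
\State \textbf{input:} $T$, $J$, $\tau>0$
\For{$t=0,\dots,T-1$}
\State $s\gets\Ssf(y^t)$, \ $A\gets[n]$, \ $u^0\gets y^t$
\For{$j=0,\dots,J-1$}
\State $\Chk(u^j)$, then $u^{j+1}\gets u^j-\tau s_A$
\State $\Prb(u^j,\tau)$
\EndFor
\State $y^{t+1}\gets u^J$
\EndFor
\Statex \textbf{subroutine} $\Prb(p,\ell)$
\State $F\gets\Chk(p-\frac\ell2s_A)$ \Comment{updates $A$}
\State $p^0\gets p-\ell s_F$, \ $p^1\gets p^0-\frac\ell2s_A$
\State with probability $\frac13$ each: call $\Prb(p^0,\frac\ell2)$, call $\Prb(p^1,\frac\ell2)$, or stop
\end{algorithmic}
\end{algorithm}
\end{minipage}
\end{figure}

\subsection{Theoretical analysis}

We begin with convex functions. Part (a) of the first theorem also allows noisy messages.

\begin{theorem}
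\label{Thm:Convex}
Each epoch of $\signFreeze$ makes $2^{D+1}\le 8\sqrt n/D$ queries.
\begin{enumerate}[label=(\alph*)]
\item Let $h\in\Ccal(M,R)$. Suppose that each query returns $\sgn(\nabla h(y)+e)$, where the error satisfies $\E\|e\|^2\le\nu^2$. With $\omega=1$, $\rho=R$, and $\eta_t=4/(t+16)$,
$$\E[h(y^T)]-h^\ast\le\frac{544\,D^2MR^2}{T+16}+12\sqrt n\,R\nu.$$
\item Let $h\in\Fcal(M,\Delta)$ be convex and let the signs be exact. With $\omega=0$, $\rho=\eps/(34D^2M)$, $\eta_t=1/4$, and $T=\lceil544D^2M\Delta/\eps^2\rceil$,
$$\frac1T\sum_{t=0}^{T-1}\|\nabla h(y^t)\|\le\eps.$$
\end{enumerate}
Hence $O(\kappa\sqrt n\log(2n))$ exact deterministic queries give accuracy $\eps$, where $\kappa=MR^2/\eps\ge1$ in (a) and $\kappa=M\Delta/\eps^2\ge1$ in (b).
\end{theorem}

\noindent
Section~\ref{Sec:ProofConvex} contains the proof. The next result shows that the power of $n$ cannot be lowered.

\begin{theorem}
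\label{Thm:ConvexLower}
Let $10^5\le\kappa\le n$. Consider any sign method, possibly randomized, that makes at most $10^{-4}\sqrt{n\kappa}$ queries.
\begin{enumerate}[label=(\alph*),nosep]
\item If $\kappa=MR^2/\eps$, then $\E[h(\yhat)]-h^\ast>\eps$ for some $h\in\Ccal(M,R)$.
\item If $\kappa=M\Delta/\eps^2$, then $\E\|\nabla h(\yhat)\|>\eps$ for some convex $h\in\Fcal(M,\Delta)$.
\end{enumerate}
\end{theorem}

\noindent
This is proved in Section~\ref{Sec:ProofConvexLower}. For every fixed $\kappa\ge10^5$, Theorems~\ref{Thm:Convex} and~\ref{Thm:ConvexLower} match up to a factor $O(\log n)$.

We now drop convexity. The sign descent step $y^+=y-\tau\Ssf(y)$ satisfies
$$h(y^+)\le h(y)-\tau\|\nabla h(y)\|+Mn\tau^2/2.$$
With $\tau=\eps/(Mn)$, the average gradient norm over $\lceil2nM\Delta/\eps^2\rceil$ steps is at most $\eps$. No deterministic choice of queries improves on this by more than a constant.

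\begin{theorem}
\label{Thm:DetLower}
Let $n\ge16$ and $\kappa=M\Delta/\eps^2\ge10^5$. For any sign method that makes at most $10^{-4}n\kappa$ deterministic queries, there is $h\in\Fcal(M,\Delta)$ with $\E\|\nabla h(\yhat)\|>\eps$.
\end{theorem}

\noindent
Randomized queries do better by a power of the dimension.

\begin{theorem}
\label{Thm:Random}
Let $h\in\Fcal(M,\Delta)$ and let the signs be exact. With $J=\lceil n^{1/4}\rceil$, $\tau=\eps/(10MJ\sqrt n)$, and $T=\lceil20\sqrt nM\Delta/\eps^2\rceil$, the iterates of $\signProbe$ satisfy
$$\E\left[\frac1T\sum_{t=0}^{T-1}\|\nabla h(y^t)\|\right]\le\eps.$$
The expected number of queries is $(4J+1)T$, which is $O(n^{3/4}\kappa)$ for $\kappa=M\Delta/\eps^2\ge1$.
\end{theorem}

\noindent
These two theorems are proved in Sections~\ref{Sec:ProofDetLower} and~\ref{Sec:ProofRandom}. The number of queries of $\signProbe$ depends only on its coin flips, which can be drawn in advance. Conditioning this number to be at most twice its mean gives a fixed budget and at most doubles the error bound.

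Lemma~\ref{Lem:Envelope} turns the four theorems into statements about the messages of $\signProx$.

\begin{corollary}
\label{Cor:Composite}
Let Assumption~\ref{As:Composite} hold, with $f(x^0)-f^\ast\le\Delta$ in (a) and $\|x^0-x^\ast\|\le R$ in (b). Let $\kappa\ge1$ denote $L\Delta/\eps^2$ in (a) and $LR^2/\eps$ in (b).
\begin{enumerate}[label=(\alph*),nosep]
\item A point $\yhat$ with $\E\|\Gsf(\Xsf(\yhat))\|\le\eps$ can be found from $O(n^{3/4}\kappa)$ messages~\eqref{Eq:Message}. If $d$ is convex, $O(\kappa\sqrt n\log(2n))$ messages suffice.
\item If $d$ is convex, a point $\yhat$ with $f(\prox_{\gamma r}(\yhat))-f^\ast\le\eps$ can be found from $O(\kappa\sqrt n\log(2n))$ messages.
\item Theorems~\ref{Thm:ConvexLower} and~\ref{Thm:DetLower} hold for these criteria, with different absolute constants, even if the method knows $d$.
\end{enumerate}
\end{corollary}

\noindent
In (b), the solution $\prox_{\gamma r}(\yhat)$ is formed by one uncompressed proximal step. Part (b) also holds in expectation for mini-batches. Suppose, as in~\cite{Xu2018}, that the sampled steps $\Psf_k$ are unbiased and satisfy $\E\|\Psf_k(x)-\Psf(x)\|^2\le\gamma^2\sigma^2$. A mini-batch of size $B$ then gives $\nu^2=\sigma^2/B$ in Theorem~\ref{Thm:Convex}(a), and the noise term is at most $\eps/2$ once $B\ge576\,nR^2\sigma^2/\eps^2$.

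\section{Illustration}
\label{Sec:Illustration}

Consider image reconstruction with $d(x)=\frac12\|Hx-b\|^2$, where $r$ is a total variation penalty plus a nonnegativity constraint. This regularizer is neither smooth nor separable, so it falls outside the analysis in~\cite{Xu2018}. It satisfies Assumption~\ref{As:Composite} with $L=\|H\|^2$ whenever a minimizer exists, and the change of variables is
$$\Xsf(y)=(I-\gamma H^{\mathsf T}H)^{-1}(y-\gamma H^{\mathsf T}b).$$
Each message is $\sgn(\Xsf(y)-\prox_{\gamma r}(y))$. For a $1024\times1024$ image we have $D=8$, so an epoch of $\signFreeze$ uses $512$ messages, and the objective gap decays as $O(1/T)$ in the number of epochs. Our constants are not optimized, and we make no claim about empirical speed.

\section{Conclusion}
\label{Sec:Conclusion}

The factor $n$ in the Euclidean guarantees of sign methods is only partly caused by the one-bit messages. For convex problems at a fixed small accuracy, the optimal factor is $\sqrt n$ up to a logarithm. For nonconvex problems it is $n$ with deterministic queries and at most $n^{3/4}$ with randomized ones. Two gaps remain. The convex bounds depend on the accuracy through $\kappa$ and $\sqrt\kappa$ respectively, and the randomized nonconvex exponent is only known to lie in $[1/2,3/4]$. We have also treated noisy messages only for the convex objective gap.

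\section{Appendix}
\label{Sec:Appendix}

We use the following standard inequality for a convex $M$-smooth function~\cite[Theorem~2.1.5]{Nesterov2004}:
\begin{equation}
\label{Eq:Coco}
h(u)\ge h(w)+\langle\nabla h(w),u-w\rangle+\frac1{2M}\|\nabla h(u)-\nabla h(w)\|^2.
\end{equation}

\subsection{Proof of Lemma~\ref{Lem:Envelope}}
\label{Sec:ProofEnvelope}

(a) The first term of~\eqref{Eq:Envelope} is the Moreau envelope of $r$. Its gradient is $2L(y-\prox_{\gamma r}(y))$, which is $2L$-Lipschitz. The maximization in the second term is strongly concave and is solved by $\Xsf(y)$. That term therefore has gradient $2L(\Xsf(y)-y)=\nabla d(\Xsf(y))$, which is $2L$-Lipschitz because $\Xsf$ is $2$-Lipschitz. The two gradients add up to $\Gsf(\Xsf(y))$. Choosing $x=\prox_{\gamma r}(y)$ in the maximum gives the lower bound on $h$, and choosing $p=\Xsf(y)$ in the minimum gives the upper bound.

(b) The second term equals $\max_v\{d(y+v)-L\|v\|^2\}$, which is convex in $y$. The map $x\mapsto x-\gamma\nabla d(x)$ is nonexpansive by~\eqref{Eq:Coco}.

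(c) A convex $(1/\gamma)$-smooth function $\phi$ has a $\gamma$-strongly convex conjugate $\phi^\ast$. It is thus the Moreau envelope of the closed, proper, and convex function $r=(\phi^\ast-\frac\gamma2\|\cdot\|^2)^\ast$. For $d=-\frac L2\|\cdot\|^2$, the second term of~\eqref{Eq:Envelope} is $-\frac L3\|y\|^2$. We then take $\phi=h+\frac L3\|\cdot\|^2$, which is convex and $(4L/3)$-smooth. For $d=0$ we take $\phi=h$. In both cases the two inequalities in (a), which did not use the existence of $x^\ast$, show that $f$ attains the minimum $h^\ast$. Finally, for $d=0$ we have $f(\prox_{\gamma r}(y))=h(y)-\|\nabla h(y)\|^2/(4L)$, and $\|\nabla h(y)\|^2\le2L(h(y)-h^\ast)$. \qed

\subsection{Proof of Theorem~\ref{Thm:Convex}}
\label{Sec:ProofConvex}

The calls to $\Blk$ in an epoch form a binary tree with $2^D$ leaves. Each call makes one query, and one more is made at the start, for a total of $2^{D+1}$. Minimality in~\eqref{Eq:Depth} gives $D2^D\le4\sqrt n$.

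Fix an epoch and a realization of its errors, and write $\eta=\eta_t$. For a call $c$ with input $u$ and output $w$, let $\xi^c\defn\nabla h(w)-\nabla h(u)$. Put
$$Q\defn\sum_c\|\xi^c\|^2\quad\text{and}\quad W\defn\Big(\sum\|e\|^2\Big)^{1/2},$$
where the second sum runs over the errors of all queries in the epoch.

\paragraph{Frozen coordinates.}
Let $o_i$ be the difference between the largest and the smallest value of $\partial_ih$ at the points queried in the epoch. We bound the vector $o$ by the dyadic argument of the Rademacher--Menshov inequality. If $w$ is the output of a call, then $\nabla h(w)-\nabla h(y^t)$ is a sum of at most $D+1\le2D$ distinct vectors $\xi^c$. These belong to the call itself and to the left siblings of the call and of its ancestors. The Cauchy--Schwarz inequality gives $o_i^2\le8D\sum_c(\xi_i^c)^2$, and so
\begin{equation}
\label{Eq:Osc}
V\defn\|o\|+W\le\sqrt{8DQ}+W.
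\end{equation}
Suppose that coordinate $i$ has been removed. Then $s_i\partial_ih\ge-|e_i|$ at the first query and $s_i\partial_ih\le|e_i|$ at the query that removed it, where $e$ is the error of the respective query. Hence $|\partial_ih|\le o_i+\max|e_i|$ at every queried point, with the maximum taken over the epoch. For every queried point $w$ and every value $A$ that the active set takes, we obtain
\begin{equation}
\label{Eq:Frozen}
\|\nabla h(w)\|\le\|\nabla h(w)_A\|_1+V.
\end{equation}

\paragraph{Leaves.}
Consider a leaf with input $u$, output $w$, and increment $\xi$. Let $A$ and $A'$ be the active sets before and after its check, and put $F=A\setminus A'$ and $g=\nabla h(w)$. Let $e$ and $e'$ be the errors of the queries at $u$ and $w$. For $i\in A'$, the answer at $w$ is $s_i$, so $s_ig_i\ge|g_i|-2|e_i'|$. For $i\in F$, the answer at $u$ was $s_i$, so $s_ig_i\ge-|\xi_i|-|e_i|$. Using $\|\xi_F\|_1\le\sqrt{|F|}\,\|\xi\|$ and Young's inequality, we find
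\begin{equation}
\label{Eq:Direction}
-\beta\rho\langle g,s_A\rangle\le-\beta\rho\|g_{A'}\|_1+\frac{\|\xi\|^2}{8M}+\lambda,
\qquad \lambda\defn2M\beta^2\rho^2|F|+\beta\rho(\|e\|_1+2\|e'\|_1).
\end{equation}
Let $\Lambda$ be the sum of $\lambda$ over all leaves. The sets $F$ are disjoint and $\beta^2n\le\eta^2D^2$. Therefore
\begin{equation}
\label{Eq:Cost}
\E[\Lambda]\le2D^2M\eta^2\rho^2+3\eta\rho\sqrt n\,\nu.
\end{equation}

We now turn to part (a), where $\rho=R$ and $w=(1-\beta)u-\beta Rs_A$. Write $\delta=h-h^\ast$, and let $y^\ast$ be a minimizer with $\|y^\ast\|\le R$. Add $1-\beta$ times~\eqref{Eq:Coco} to $\beta$ times the inequality $h(y^\ast)\ge h(w)+\langle g,y^\ast-w\rangle$. Since $\beta\le1/2$, this gives
$$\delta(w)\le(1-\beta)\delta(u)-\beta R\langle g,s_A\rangle+\beta R\|g\|-\frac{\|\xi\|^2}{4M}.$$
By~\eqref{Eq:Frozen} and~\eqref{Eq:Direction}, the shifted gap $\bar\delta\defn\delta-RV$ satisfies
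\begin{equation}
\label{Eq:Leaf}
\bar\delta(w)\le(1-\beta)\bar\delta(u)+\lambda-\frac{\|\xi\|^2}{8DM}.
\end{equation}

\paragraph{Inner calls.}
For $w=\theta u+(1-\theta)z$, we combine~\eqref{Eq:Coco} with $h(z)\ge h(w)+\langle\nabla h(w),z-w\rangle$ to get
\begin{equation}
\label{Eq:Inner}
h(w)\le\theta h(u)+(1-\theta)h(z)-\frac{\|\xi\|^2}{8DM}.
\end{equation}
Let $\Lambda_c$ and $Q_c$ be the parts of $\Lambda$ and $Q$ that come from the subtree of a call $c$. Induction on the level $k$ of $c$, using~\eqref{Eq:Leaf} and~\eqref{Eq:Inner}, shows that
$$\bar\delta(w)\le(1-a_k)\bar\delta(u)+\Lambda_c-\frac{b_kQ_c}{8DM},$$
where $a_0=\beta$, $b_0=1$, and
$$a_{k+1}=2(1-\theta)(1-a_k/2)\,a_k,\qquad b_{k+1}=(1-\theta)(1-a_k)\,b_k.$$
We have $0\le a_k\le2^k\beta$, so $\sum_{k<D}a_k\le\eta\le1/4$. Since also $D\theta=1/4$, it follows that $\eta/2\le a_D\le\eta$ and $b_D\ge1/2$. At the root we obtain
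$$\delta(y^{t+1})\le(1-\eta/2)\,\delta(y^t)+\eta RV+\Lambda-\frac Q{16DM}.$$
The last term pays for the frozen coordinates, because~\eqref{Eq:Osc} and Young's inequality give
\begin{equation}
\label{Eq:Absorb}
\eta\rho V-\frac Q{16DM}\le32D^2M\eta^2\rho^2+\eta\rho W.
\end{equation}

\paragraph{Summing over epochs.}
We have $\E[W]\le\sqrt{2^{D+1}}\,\nu\le3\sqrt n\,\nu$. Put $C=34D^2MR^2$ and $m_t=\E[\delta(y^t)]-12\sqrt nR\nu$. By~\eqref{Eq:Cost} and~\eqref{Eq:Absorb},
$$m_{t+1}\le(1-\eta_t/2)\,m_t+C\eta_t^2.$$
Initially $m_0\le MR^2/2\le C$. If $m_t\le16C/(t+16)$, then
$$m_{t+1}\le\frac{16C(t+15)}{(t+16)^2}\le\frac{16C}{t+17}.$$
This proves (a).

\paragraph{Part (b).}
Now $w=u-\beta\rho s_A$ at a leaf, and there are no errors, so $V=\|o\|$. We have $|\partial_ih(y^t)|\le|g_i|+o_i$ for $i\in A'$ and $|\partial_ih(y^t)|\le o_i$ for $i\notin A'$. Thus $\|g_{A'}\|_1\ge\|\nabla h(y^t)\|-V$. By~\eqref{Eq:Coco} and~\eqref{Eq:Direction} at the leaves, and by~\eqref{Eq:Inner} at the inner calls, every call $c$ of level $k$ satisfies
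$$h(w)\le h(u)-2^k(1-\theta)^k\beta\rho\big(\|\nabla h(y^t)\|-V\big)+\Lambda_c-\frac{(1-\theta)^kQ_c}{8DM}.$$
We take $k=D$ and use $1/2\le(1-\theta)^D\le1$ together with~\eqref{Eq:Cost} and~\eqref{Eq:Absorb}. This gives
$$h(y^{t+1})\le h(y^t)-\tfrac12\eta\rho\|\nabla h(y^t)\|+34D^2M\eta^2\rho^2.$$
With $\eta=1/4$, the average gradient norm is at most $8\Delta/(T\rho)+17D^2M\rho\le\eps$. \qed

\subsection{Proof of Theorem~\ref{Thm:ConvexLower}}
\label{Sec:ProofConvexLower}

We hide one useful coordinate behind a convex penalty that charges for moving many coordinates, and whose signs expose only two new groups of coordinates per query on average. Smoothed maxima with offsets are a classical source of lower bounds~\cite{Nemirovski1983,Guzman2015}. The use of exponential offsets to control near-ties is borrowed from~\cite{Miller2013}.

\paragraph{The functions.}
Let $N$ be the query budget, $J=8(N+1)$, and $m=\lfloor n/J\rfloor$. The hypotheses give $J\le16\cdot10^{-4}\sqrt{n\kappa}$, and in particular $m\ge22$. Fix disjoint groups $I_1,\dots,I_J\subseteq[n]$ of size $m$. Define
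\begin{equation}
\label{Eq:Huber}
\psi(v)\defn\begin{cases}0,&v\le0,\\ v^2/2,&0\le v\le1,\\ v-1/2,&v\ge1.\end{cases}
\end{equation}
This function is convex and $1$-smooth, with $0\le\psi'\le1$ and $\psi(v)\ge v-1/2$. Let $b_1-1,\dots,b_J-1$ be independent exponential variables of mean one, and set
$$a_j(y)\defn\frac1m\sum_{i\in I_j}\psi(y_i),\qquad
\phi(y)\defn\max_{p\ge0,\ \sum_jp_j\le1}\Big\{\sum_{j=1}^Jp_j(a_j(y)-b_j)-\frac{\|p\|^2}{2J}\Big\}.$$
The function $\phi$ is convex and nonnegative. The maximizer $p(y)$ is the projection of $J(a(y)-b)$ onto the feasible set. We have $\partial_i\phi(y)=p_j(y)\psi'(y_i)/m$ for $i\in I_j$, and the other partial derivatives vanish. The map $a$ is $m^{-1/2}$-Lipschitz. Consequently $\|\nabla\phi\|\le m^{-1/2}$, and $\phi$ is smooth with constant $(J+1)/m\le4J^2/n$. Moreover, $p_j=J(a_j-b_j-\zeta)_+$ for some multiplier $\zeta\ge0$, and every $p_k\le1$. Hence
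\begin{equation}
\label{Eq:Active}
p_j(y)>0\quad\Longrightarrow\quad a_j(y)-b_j>\max_k\{a_k(y)-b_k\}-1/J.
\end{equation}

Let $i^\ast$ be uniform on the union of the groups, independently of everything else, and let $e_{i^\ast}$ be the corresponding unit vector. The hard function is
$$h_0(y)\defn\phi(y)+\psi(v(y))\quad\text{with}\quad v(y)\defn8\phi(y)+22-y_{i^\ast}.$$
It is convex and nonnegative, and
\begin{equation}
\label{Eq:HardGrad}
\nabla h_0=(1+8\psi'(v))\nabla\phi-\psi'(v)\,e_{i^\ast}.
\end{equation}
Since $\|\nabla v\|^2\le(1+8/\sqrt{22})^2<8$, it is smooth with constant
$$M_0\defn36J^2/n+8\le10^{-4}\kappa+8\le\kappa/2000.$$
Because $b_j\ge1$ and $m\ge22$, the function $\phi$ vanishes at $0$ and at $22e_{i^\ast}$. Thus $h_0(0)<22$ and $h_0(22e_{i^\ast})=0$.

\paragraph{Few groups are exposed.}
Fix the random seed of the method and run it on $\phi$. Treat its output $\yhat$ as one more query. For the analysis, keep a set $U$ of undisclosed groups, initially $[J]$. At a query $y$ with $U\ne\emptyset$, let $\mu=\max_{j\in U}\{a_j(y)-b_j\}$. Disclose the offset $b_j$ of every $j\in U$ with $a_j(y)-b_j\ge\mu-1/J$, and remove these indices from $U$. By~\eqref{Eq:Active}, the vector $p(y)$ is then supported on disclosed groups. It can be computed by maximizing over those groups alone, so the disclosures determine the answer and the next query.

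We claim that, given all disclosures so far, the offsets $b_j$ with $j\in U$ are independent, and each is a known constant plus an exponential variable of mean one. This holds at the start. At a new query, condition first on $\mu$ and on the index that attains it, which is almost surely unique. For every other $j\in U$ this imposes only the lower bound $b_j\ge a_j(y)-\mu$. By memorylessness these offsets keep the claimed form, now with constants at least $a_j(y)-\mu$. Each of them is therefore disclosed with probability at most $1-\exp(-1/J)\le1/J$. Not being disclosed is one more lower bound on $b_j$, so the claim is preserved.

It follows that each query discloses at most two groups in expectation, and the whole run at most $2(N+1)=J/4$. The run does not depend on $i^\ast$. Hence, with probability at least $3/4$, the group of $i^\ast$ is never disclosed. On this event $\partial_{i^\ast}\phi=0$ at every query and at $\yhat$. By~\eqref{Eq:HardGrad}, the functions $h_0$ and $\phi$ then give the same answers, and the method also outputs $\yhat$ on $h_0$.

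\paragraph{The output is inaccurate.}
Taking $p$ to be a unit coordinate vector gives $a_j\le\phi+b_j+1/2$. Let $\bar b$ be the average offset, so that $\E[\bar b]=2$. Markov's inequality over the choice of $i^\ast$ shows that the output of the run on $\phi$ satisfies
$$\Pr\big[\psi(\yhat_{i^\ast})\ge8\phi(\yhat)+20\big]\le\E\left[\frac{\phi(\yhat)+\bar b+1/2}{8\phi(\yhat)+20}\right]\le\frac18+\frac{5/2}{20}=\frac14.$$
Outside this event, $v(\yhat)\ge3/2$. With probability at least $1/2$, the run on $h_0$ therefore ends at a point with $h_0(\yhat)\ge1$ and $\partial_{i^\ast}h_0(\yhat)=-1$. By averaging, the same is true for some fixed $b$ and $i^\ast$.

\paragraph{Scaling.}
We apply this argument to the method in the coordinates $y/\rho$ and take $h(y)=\alpha h_0(y/\rho)$. For (a), let $\alpha=4\eps$ and $\rho=R/22$. The smoothness constant of $h$ is $1936\,\eps M_0/R^2\le M$, and the expected gap is at least $2\eps$. For (b), let $\alpha=\Delta/22$ and $\rho=\alpha/(4\eps)$. The smoothness constant is $352\,\eps^2M_0/\Delta\le M$, and the expected gradient norm is at least $2\eps$. \qed

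\subsection{Proof of Theorem~\ref{Thm:DetLower}}
\label{Sec:ProofDetLower}

We give the same answer to every query and fit a function afterwards, as in the one-dimensional resisting-oracle arguments of~\cite{Chewi2023}. The final function will be $h(y)=\alpha h_0(y/\rho)$ with $\rho=24\eps/M$ and $\alpha=4\eps\rho$, and we work in the rescaled coordinates.

Answer every query with $(-1,\dots,-1)$. This fixes the queries $q^1,\dots,q^N$ and the distribution of $\yhat$. Let $Z=\{0,\|q^1\|,\dots,\|q^N\|\}$, and define
$$\chi(v)\defn\int_0^v\min\{1,\operatorname{dist}(z,Z)\}\,\mathrm{d}z,\qquad\phi(y)\defn\chi(\|y\|).$$
The gradient of $\phi$ has norm at most one and vanishes at every query. The function $\chi'$ is $1$-Lipschitz with $0\le\chi'(v)\le v$. For unit vectors $u,w$ and scalars $a,b\ge0$ we have $\|au-bw\|^2=(a-b)^2+ab\|u-w\|^2$. Together these facts show that $\phi$ is $1$-smooth.

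Let $\lambda=2/\sqrt n\le1/2$. The integrand defining $\chi$ is at least $\lambda-\sum_{z'\in Z}(\lambda-|z-z'|)_+$, and so
\begin{equation}
\label{Eq:Radial}
\phi(y)\ge\lambda\|y\|-(N+1)\lambda^2.
\end{equation}
With $\psi$ from~\eqref{Eq:Huber} and $b=1+(N+1)\lambda^2$, consider the candidates
$$h_i(y)\defn\psi(\phi(y)+b-y_i),\qquad i\in[n].$$
Each $h_i$ is nonnegative and $5$-smooth, with $h_i(0)\le b$. It attains its minimum on the ray spanned by the unit vector $e_i$, because $\chi(v)-v$ is nonincreasing and eventually constant. At every query, $\nabla h_i$ is a nonpositive multiple of $e_i$. All candidates are thus consistent with the answers.

For any point $y$, at least $3n/4$ indices satisfy $|y_i|\le\lambda\|y\|$. For these indices, \eqref{Eq:Radial} shows that the argument of $\psi$ is at least one, so
$$\partial_ih_i(y)=\partial_i\phi(y)-1\le\lambda-1\le-1/2.$$
Averaging over $i$ yields a candidate $h_0$ with $\E\|\nabla h_0(\yhat)\|\ge3/8$. After scaling, the expected gradient norm is at least $3\eps/2$, and the smoothness constant is $5\alpha/\rho^2<M$. Since $b\le5/4+4\cdot10^{-4}\kappa$, the initial gap is at most $\alpha b=96\,b\Delta/\kappa<\Delta$. \qed

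\begin{remark}
\label{Rem:Zeros}
Both lower bounds use partial derivatives that vanish at the queries. These can be made strictly negative by adding $\delta\sum_k\log(1+\exp(-y_k))$ to $\phi$ in Section~\ref{Sec:ProofConvexLower}, and to $h_i$ in this section. For small $\delta>0$, the same proofs then apply to an oracle that reports zeros. The only change is that the exact minimizer in the definition of each class becomes an arbitrarily accurate approximate minimizer.
\end{remark}

\subsection{Proof of Theorem~\ref{Thm:Random}}
\label{Sec:ProofRandom}

Dividing $h$ by $M$ does not change the signs, so we take $M=1$ until the last step. Fix an epoch with reference signs $s$. For a point $p$ and a set $A$, define
$$g_\pm(p,A)\defn\Big(\sum_{i\in A}\max\{\pm s_i\partial_ih(p),0\}^2\Big)^{1/2}.$$
These are the norms of the parts of the gradient that agree and disagree with $s$. Both are $1$-Lipschitz in $p$. Let $\Phi(p,A,\ell)$ be the expected number of coordinates removed by $\Prb(p,\ell)$ when it starts with active set $A$.

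Querying a random point of a step is a known substitute for convexity~\cite{Zhang2020}. The following lemma needs more than one such query. It compares the step with a path that moves the offending coordinates first, and the recursion of $\Prb$ samples this path.

\begin{lemma}
\label{Lem:Probe}
For all $p$, $A$, and $\ell>0$, with $g_\pm=g_\pm(p,A)$ and $\Phi=\Phi(p,A,\ell)$,
\begin{equation}
\label{Eq:Probe}
h(p-\ell s_A)-h(p)\le-\ell g_++2\ell^2\sqrt n+2\ell g_-\sqrt\Phi+3\ell^2\Phi.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Gamma(p,A,\ell)$ be the left side of~\eqref{Eq:Probe} minus the right side. Let $q=p-\frac\ell2s_A$ be the first query and $F$ the set that it removes. Put $k=|F|$ and $A'=A\setminus F$, so that $g_-(q,A')=0$. Let $p^0=p-\ell s_F$, $p^1=p^0-\frac\ell2s_{A'}$, and $\Phi_j=\Phi(p^j,A',\ell/2)$ for $j=0,1$. Then
$$\Phi=k+(\Phi_0+\Phi_1)/3.$$

We first give a crude bound. The entries of $\nabla h(p)$ that disagree with $s$ have $\ell_1$-norm at most $\sqrt k\,g_-$ on $F$. On $A'$ their $\ell_1$-norm is at most $\sqrt n\,\|p-q\|\le\ell n/2$. Smoothness then gives $h(p-\ell s_A)-h(p)\le-\ell g_++\ell\sqrt k\,g_-+\ell^2n$. Since $k\le\Phi$,
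\begin{equation}
\label{Eq:Crude}
\Gamma(p,A,\ell)\le\ell^2n.
\end{equation}

Next we show that
\begin{equation}
\label{Eq:Split}
\Gamma(p,A,\ell)\le\Gamma(p^0,A',\ell/2)+\Gamma(p^1,A',\ell/2).
\end{equation}
Split the step into the moves $p\to p^0\to p^1\to p-\ell s_A$. The last two moves both equal $-\frac\ell2s_{A'}$, and the first satisfies
$$h(p^0)-h(p)\le-\ell g_+(p,F)+\ell\sqrt k\,g_-+\ell^2k/2.$$
It suffices to show that this bound, plus the right sides of~\eqref{Eq:Probe} for the two half steps, is at most the right side for the whole step.

We have $\|p^j-p\|\le\ell\sqrt n$ and $g_+(p,F)+g_+(p,A')\ge g_+$. The terms that involve $g_+$ and $\sqrt n$ therefore add up to
$$-\ell g_+(p,F)-\frac\ell2\sum_{j=0,1}g_+(p^j,A')+\ell^2\sqrt n\ \le\ -\ell g_++2\ell^2\sqrt n.$$
We also have $\|p^0-p\|=\ell\sqrt k$ and $\|p^1-q\|=\ell\sqrt k/2$. Hence $g_-(p^0,A')\le g_-+\ell\sqrt k$ and $g_-(p^1,A')\le\ell\sqrt k/2$. The remaining terms add up to at most
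$$\ell g_-\big(\sqrt k+\sqrt{\Phi_0}\big)+\ell^2\Big(\frac k2+\sqrt{k\Phi_0}+\frac12\sqrt{k\Phi_1}+\frac34(\Phi_0+\Phi_1)\Big).$$
By the Cauchy--Schwarz inequality, $\sqrt k+\sqrt{\Phi_0}\le2\sqrt{k+\Phi_0/3}\le2\sqrt\Phi$. Moreover, $\sqrt{k\Phi_0}\le k+\Phi_0/4$ and $\frac12\sqrt{k\Phi_1}\le(k+\Phi_1)/4$. The last bracket is thus at most $7k/4+\Phi_0+\Phi_1\le3\Phi$. This proves~\eqref{Eq:Split}.

Applying~\eqref{Eq:Split} recursively to depth $m$ and then using~\eqref{Eq:Crude} gives $\Gamma(p,A,\ell)\le2^m(\ell/2^m)^2n$. The right side tends to zero as $m\to\infty$.
\end{proof}

Let $A_j$ be the active set just after $\Chk(u^j)$. Then $g_-(u^j,A_j)=0$, and Lemma~\ref{Lem:Probe} gives
\begin{equation}
\label{Eq:Step}
h(u^{j+1})-h(u^j)\le-\tau g_+(u^j,A_j)+2\tau^2\sqrt n+3\tau^2\Phi(u^j,A_j,\tau).
\end{equation}
A coordinate is removed at most once per epoch, so $\sum_{j<J}\E[\Phi(u^j,A_j,\tau)\,|\,y^t]\le n$.

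It remains to bound $g_+(u^j,A_j)$ from below. The probe of step $j$ queries the centers of nested boxes with side lengths at most $\tau,\tau/2,\tau/4,\dots$, and the first box has corners $u^j$ and $u^{j+1}$. The polygonal path from $u^j$ through these centers to $u^{j+1}$ thus has length at most $(\frac12+1+1)\tau\sqrt n\le3\tau\sqrt n$. Let $v_i$ be the total variation of $\partial_ih$ along the sequence of all queries from $u^0$ to $u^j$. The triangle inequality and smoothness give $\|v\|\le3j\tau\sqrt n$.

If $i\in A_j$, then $|\partial_ih(y^t)|\le s_i\partial_ih(u^j)+v_i$. If $i\notin A_j$, then its sign has changed, so $|\partial_ih(y^t)|\le v_i$. Therefore
$$g_+(u^j,A_j)\ge\|\nabla h(y^t)\|-3j\tau\sqrt n.$$
We sum~\eqref{Eq:Step} over $j<J$, and use $\frac32J(J-1)+2J\le2J^2$ and $n\le J^2\sqrt n$. Restoring $M$, we arrive at
$$\E[h(y^{t+1})\,|\,y^t]\le h(y^t)-J\tau\|\nabla h(y^t)\|+5M\sqrt n\,(J\tau)^2.$$
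Summing over the epochs gives
$$\E\left[\frac1T\sum_{t=0}^{T-1}\|\nabla h(y^t)\|\right]\le\frac\Delta{TJ\tau}+5M\sqrt n\,J\tau\le\frac\eps2+\frac\eps2=\eps.$$
Each probe stops with probability $1/3$ after every query, so it makes three queries on average. An epoch therefore makes $4J+1$ queries in expectation. \qed

\begin{thebibliography}{99}

\bibitem{Seide2014}
F.~Seide, H.~Fu, J.~Droppo, G.~Li, and D.~Yu, ``1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs,'' in {\em Proc. Interspeech}, pp.~1058--1062, 2014.

\bibitem{Bernstein2018}
J.~Bernstein, Y.-X. Wang, K.~Azizzadenesheli, and A.~Anandkumar, ``signSGD: Compressed optimisation for non-convex problems,'' in {\em Proc. Int. Conf. Machine Learning}, 2018.

\bibitem{Xu2018}
X.~Xu and U.~S. Kamilov, ``signProx: One-bit proximal algorithm for nonconvex stochastic optimization,'' arXiv:1807.08023, 2018.

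\bibitem{Balles2020}
L.~Balles, F.~Pedregosa, and N.~Le~Roux, ``The geometry of sign gradient descent,'' arXiv:2002.08056, 2020.

\bibitem{Jaggi2011}
M.~Jaggi, ``Convex optimization without projection steps,'' arXiv:1108.1170, 2011.

\bibitem{Tao2026}
H.~Tao, D.~Yu, and L.~Zhang, ``When and why SignSGD outperforms SGD: A theoretical study based on $\ell_1$-norm lower bounds,'' arXiv:2605.06615, 2026.

\bibitem{Anikin2026}
A.~Anikin, A.~Gornov, T.~Zarodnyuk, and A.~Gasnikov, ``Greedy sign-based box splitting: Exact solvable classes, sharp thresholds and order-oracle complexity,'' arXiv:2609.37444, 2026.

\bibitem{Riedmiller1993}
M.~Riedmiller and H.~Braun, ``A direct adaptive method for faster backpropagation learning: The RPROP algorithm,'' in {\em Proc. IEEE Int. Conf. Neural Networks}, 1993.

\bibitem{Leplat2025}
V.~Leplat, S.~Mayorga, R.~Hildebrand, and A.~Gasnikov, ``Norm-constrained flows and sign-based optimization: Theory and algorithms,'' arXiv:2508.18510, 2025.

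\bibitem{Karimireddy2019}
S.~P. Karimireddy, Q.~Rebjock, S.~U. Stich, and M.~Jaggi, ``Error feedback fixes SignSGD and other gradient compression schemes,'' in {\em Proc. Int. Conf. Machine Learning}, 2019.

\bibitem{Chzhen2023}
E.~Chzhen and S.~Schechtman, ``SignSVRG: Fixing SignSGD via variance reduction,'' arXiv:2305.13187, 2023.

\bibitem{Bauschke2008}
H.~H. Bauschke, R.~Goebel, Y.~Lucet, and X.~Wang, ``The proximal average: Basic theory,'' {\em SIAM J. Optim.}, vol.~19, no.~2, pp.~766--785, 2008.

\bibitem{Themelis2020}
A.~Themelis, B.~Hermans, and P.~Patrinos, ``A new envelope function for nonsmooth DC optimization,'' arXiv:2004.00083, 2020.

\bibitem{Nesterov2004}
Y.~Nesterov, {\em Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.

\bibitem{Nemirovski1983}
A.~S. Nemirovski and D.~B. Yudin, {\em Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

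\bibitem{Guzman2015}
C.~Guzm\'an and A.~Nemirovski, ``On lower complexity bounds for large-scale smooth convex optimization,'' {\em J. Complexity}, vol.~31, no.~1, pp.~1--14, 2015.

\bibitem{Miller2013}
G.~L. Miller, R.~Peng, and S.~C. Xu, ``Parallel graph decompositions using random shifts,'' in {\em Proc. ACM Symp. Parallelism in Algorithms and Architectures}, 2013.

\bibitem{Chewi2023}
S.~Chewi, S.~Bubeck, and A.~Salim, ``On the complexity of finding stationary points of smooth functions in one dimension,'' in {\em Proc. Int. Conf. Algorithmic Learning Theory}, 2023.

\bibitem{Zhang2020}
J.~Zhang, H.~Lin, S.~Jegelka, S.~Sra, and A.~Jadbabaie, ``Complexity of finding stationary points of nonconvex nonsmooth functions,'' in {\em Proc. Int. Conf. Machine Learning}, 2020.

\end{thebibliography}
\end{document}
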